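\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Climb}{\ensuremath{\mathtt{Climb}}\xspace}
\newcommand{\SparringFPL}{\ensuremath{\mathtt{SparringFPL}}\xspace}
\newcommand{\ProjectedGD}{\ensuremath{\mathtt{ProjectedGD}}\xspace}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{The Cost of Self-Play in Contextual Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of computing an $\eps$-approximate von Neumann winner in contextual dueling bandits with $K$ actions. \citet{dudik} solve it with $\mathrm{poly}(K/\eps)$ calls to a classification oracle. Their algorithms call the oracle on artificial costs and rely on its answers being optimal. We determine what remains of this guarantee when the oracle only trains challengers against mixtures of earlier policies, as in self-play, or when it is a heuristic with no guarantee. If every user ranks the actions, the optimal number of calls is $\beta_K^{1/\eps}$ up to a $\mathrm{poly}(K/\eps)$ factor. The base is explicit: $\beta_2=1$, $\beta_3=1.381\ldots$, and $\beta_K\sim eK/(2\pi)$. For arbitrary preferences and odd $K$, the base is $\beta_{2K}$. These results come from an extremal theorem, which gives the length of the longest sequence of policies in which each beats all its predecessors by a margin of $\eps$. We also show that, for policies close to a reference policy, their Kullback--Leibler divergence from it takes the place of $\ln K$.
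\end{abstract}

\noindent{\bf Keywords:} contextual dueling bandits, self-play, oracle complexity, lower bounds, Hilbert transform.

\section{Introduction}
\label{sec:intro}

We study how long it takes to learn from relative feedback by repeatedly training a challenger. A search engine or a language model is often improved in this way. One takes the current policy, or a mixture of past policies, and asks a learning algorithm for a new policy that users prefer to it. The process ends when no challenger wins by a noticeable margin.

The contextual dueling bandits of \citet{dudik} provide a model and a goal for this process. The goal is a \emph{von Neumann winner}, a mixture of policies from a class $\Pi$ that no member of $\Pi$ beats. With $K$ actions, their algorithm \ProjectedGD finds an $\eps$-approximate winner using $O(K^8/\eps^4)$ calls to a cost-sensitive classification oracle, however large $\Pi$ is. They also express the hope that an ordinary classification algorithm can stand in for the oracle.

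Their algorithms, however, ask the oracle for more than challengers. \SparringFPL adds random perturbations to the costs, and \ProjectedGD uses the oracle to compute Euclidean projections. Two improvements would therefore be valuable: a polynomial guarantee that uses only best responses to earlier policies, and one that holds for a heuristic oracle.

With absolute rewards both are easy, because a bounded reward can improve by $\eps$ only $O(1/\eps)$ times. With relative feedback, improvements can go around in a cycle. The usual remedy is to require each new policy to beat \emph{all} earlier ones. We call such a sequence a \emph{ladder}. How long can a ladder be?

Suppose that each policy must win $51\%$ of its duels against each predecessor. With two actions, a ladder has at most $51$ policies. We show that with three actions it can have more than $10^{20}$, and more than $10^6$ even if all users share one ranking of the actions. Yet for every $K$ there is a limit that does not depend on the contexts or on the policy class.

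\xhdr{Contributions.}
Our main result (Section~\ref{sec:ladders}) determines this limit up to polynomial factors. Let
\begin{equation}\label{eq:beta}
 \beta_K=\exp\left(-\int_0^1\ln\Bigl(2\sin\frac{\pi u}{K}\Bigr)\,du\right).
\end{equation}
When every user ranks the actions, the longest ladder with margin $\eps$ has length about $\beta_K^{1/\eps}$. For arbitrary preferences and odd $K$, it has length about $\beta_{2K}^{1/\eps}$. For arbitrary preferences and even $K$, we find the base up to a factor $1-O(K^{-2})$.

We then show (Section~\ref{sec:oracles}) that the same quantity is the optimal number of oracle calls in both of the settings above. Thus neither improvement is possible once $K\ge3$. On the hard instances a Condorcet winner exists, but every method based on best responses must enumerate the entire policy class before it has an approximate winner.

Section~\ref{sec:construction} constructs these instances. Section~\ref{sec:upper} shows that no other instance has a substantially longer ladder, and gives a bound in terms of Kullback--Leibler divergence that does not involve $K$. Section~\ref{sec:climb} gives the matching algorithm.

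\xhdr{Other related work.}
Methods that best-respond to mixtures of earlier strategies include fictitious play, the double oracle algorithm \citep{mcmahan}, and policy-space response oracles \citep{lanctot}. The closest upper bound is due to \citet{assos}. They bound the running time of a double oracle variant by a threshold dimension of the mixed game, and our algorithm is a symmetric version of their approach. Their bound is $\exp(O(d/\eps^2))$, where $d$ is a sequential fat-shattering dimension. In our setting $d=O(\ln K/\eps^2)$, which gives $K^{O(1/\eps^4)}$ calls. We obtain $K^{O(1/\eps)}$, with the optimal base.

The closest lower bounds are due to \citet{zhang}. They show that double oracle is slow on the game in which the larger number wins, and their argument applies to any rule for choosing the mixtures \citep{interior}. We use this argument too. Our task is to fit as large a copy of that game as possible into a single duel between $K$ actions. \citet{zhang} also give an asymmetric game with two actions per state on which double oracle takes $2^{\Omega(1/\eps)}$ iterations. That bound concerns one algorithm and requires adversarial tie-breaking. \citet{hazan} prove lower bounds for unrestricted best-response queries in general games, which lack the $K$-action structure.

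Ladders are a standard notion in model theory; see \citet{conant} for real-valued versions. For inner products, their length is governed by the triangular truncation \citep{kwapien,bennett}. \citet{srinivasan} use this theory to find the discrepancy of the greater-than matrix, with a sharp constant for complex test vectors. Their two tools, a Hilbert kernel and a mixture of frequencies, are our starting points. For constant $K$, this line of work already points to ladders of length $\exp(\Theta(1/\eps))$. But passing through a Hilbert space gives the upper bound $\exp(O(\sqrt K/\eps))$, and it does not separate two actions from three. To get the exact base, we use the distribution of the conjugate function of an indicator, which goes back to \citet{stein}.

\section{Contextual duels and ladders}
\label{sec:ladders}

We use the model of \citet{dudik}. The actions are $0,\ldots,K-1$. A \emph{preference matrix} is a skew-symmetric matrix $P\in[-1,1]^{K\times K}$, under which $a$ wins a duel against $b$ with probability $(1+P(a,b))/2$. An \emph{instance} consists of a distribution over pairs $(x,P)$, where $x$ is an observed context and $P$ is hidden, and a finite class $\Pi$ of maps from contexts to actions.

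More generally, a \emph{policy} $\sigma$ maps each context to a distribution over actions. This includes the members of $\Pi$ and their mixtures. (We reserve the letter $\pi$ for the number.) The \emph{margin} of $\sigma$ against $\rho$ is
\[
 M(\sigma,\rho)=\E\bigl[\sigma(x)^\top P\,\rho(x)\bigr].
\]
A mixture $W$ of members of $\Pi$ is an \emph{$\eps$-approximate von Neumann winner} if $M(\rho,W)\le\eps$ for all $\rho\in\Pi$. A \emph{Condorcet winner} is a member of $\Pi$ with a positive margin against every other member. Throughout, $\eps\in(0,1]$.

We call $P$ a \emph{ranking} if $P(a,b)=\sign(u(a)-u(b))$ for some scores $u$. An instance is \emph{transitive} if $P$ is always a ranking. Different users may have different rankings, even in the same context, so this covers all random-utility models.

An \emph{$\eps$-ladder} of length $n$ is a sequence of policies $\sigma_1,\ldots,\sigma_n$ with
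\[
 M(\sigma_i,\sigma_j)\ge\eps\qquad\text{whenever } i>j.
\]
Suppose that every $P$ has the linear form $P(a,b)=u(a)-u(b)$, as is always the case when $K=2$. Then margins add along the ladder, so $(n-1)\eps\le M(\sigma_n,\sigma_1)\le1$. In general the answer is exponential.

\begin{theorem}\label{thm:ladder}
Consider $K\ge2$ actions. Let $\beta=\beta_K$ for the family of transitive instances, and $\beta=\beta_{2K}$ for the family of all instances.
\begin{itemize}
\item[(a)] In every instance of the family, every $\eps$-ladder has length at most $(22/\eps)\,\beta^{1/\eps}$.
\item[(b)] Let $K\ge3$, and for the family of all instances let $K$ be odd. Some instance of the family has an $\eps$-ladder of deterministic policies of length $\lfloor\beta^{1/\eps}/(2K)\rfloor$.
\end{itemize}
For the family of all instances and even $K\ge4$, part (b) holds with a base $(1-O(K^{-2}))\beta_{2K}$.
\end{theorem}

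Some values are $\beta_2=1$, $\beta_3\approx1.381$, $\beta_4\approx1.792$ and $\beta_6=\beta_3^3\approx2.636$. Comparing $\sin y$ with $y$ in \eqref{eq:beta} gives
\[
 \frac{eK}{2\pi}\le\beta_K\le\bigl(1+O(K^{-2})\bigr)\frac{eK}{2\pi}.
\]

\section{Oracle scenarios}
\label{sec:oracles}

The learner starts with one member of $\Pi$ and obtains others from an oracle. We call these policies \emph{known}. Like the oracle-based algorithms of \citet{dudik}, it outputs a mixture of known policies. It may randomize, and it may evaluate $M$ exactly on known policies. We count only oracle calls, and consider two kinds of oracle.

A \emph{best-response oracle} receives a mixture $W$ of known policies and returns a maximizer of $M(\cdot,W)$ over $\Pi$. This is an exact classification oracle for the distribution of contexts, restricted to the costs $-\E[(PW(x))_a\mid x]$ of playing $a$ against $W$.

A \emph{heuristic oracle} accepts arbitrary costs and may return any member of $\Pi$, possibly depending on earlier calls. No true winner can be promised with such an oracle. We ask only for a mixture $W$ that \emph{survives}: when called on the costs of playing against $W$, the oracle returns a policy $\rho$ with $M(\rho,W)\le\eps$. For a best-response oracle, a surviving mixture is an $\eps$-approximate von Neumann winner.

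\begin{theorem}\label{thm:calls}
Consider a family of instances and a base $\beta$ as in Theorem~\ref{thm:ladder}(b), and suppose that $n=\lfloor\beta^{1/\eps}/(2K)\rfloor\ge2$.
\begin{itemize}
\item[(a)] There is an instance with $|\Pi|=n$ and a Condorcet winner, together with an initial policy, on which every learner needs at least $n-1$ best-response calls to obtain an $\eps$-approximate von Neumann winner. This holds however the oracle breaks ties.
\item[(b)] There are an instance, an initial policy and a heuristic oracle for which no mixture survives in the first $n-1$ calls. This oracle maximizes $M(\cdot,W)$ exactly whenever $W$ is a linear combination of known policies, even with negative coefficients.
\item[(c)] On every instance, and with every heuristic oracle, the algorithm \Climb finds a surviving mixture in $O(\eps^{-6}(\ln K)^3\beta^{1/\eps})$ calls. This part holds for every $K\ge2$, with $\beta$ as in Theorem~\ref{thm:ladder}(a).
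\end{itemize}
\end{theorem}

For fixed $K$, the best error that $N$ best responses can guarantee is therefore
\[
 \frac{\ln\beta+o(1)}{\ln N},
\]
whereas \ProjectedGD achieves $O(N^{-1/4})$. Part (b) shows that extrapolation and momentum do not close this gap. The algorithms of \citet{dudik} escape it because their costs are not confined to the span of the costs of playing against known policies.

The lower bounds persist when the oracle is trained on data. \citet{dudik} show that $O(K^2\ln(n/\delta)/\tau^2)$ uniformly random duels estimate all margins within $\tau$, with probability $1-\delta$. On this event, a true best response to a mixture is $2\tau$-optimal on the sample. Since $\ln n=O(\ln K/\eps)$, part (a) applies to their empirical game, with a sample of polynomial size and an oracle whose error is at most twice the sampling error.

We note two limits of the theorem. We claim no lower bound for an oracle that is exactly optimal on a small sample. Also, the output must be a mixture of members of $\Pi$, as the definition of a von Neumann winner requires. The lower bounds do not apply to a learner that may output an arbitrary rule for choosing actions.

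\section{Building a long ladder}
\label{sec:construction}

Our instances use the same preference matrix in every context. It is either the ranking $P_{\rm rank}(a,b)=\sign(a-b)$ or the cyclic matrix $P_{\rm cyc}(a,b)=\sign\sin(2\pi(a-b)/K)$.

As a warm-up, take $P_{\rm cyc}$ with $K$ odd, and borrow a standard hashing idea from communication protocols for greater-than. Write the index of a policy with $D$ digits in base $(K+1)/2$. The context specifies a random position and a uniformly random function from the more significant digits to the actions. The policy plays its digit in that position plus the value of the function, modulo $K$. Two policies tie at positions before their first difference, and tie on average at positions after it. At the first difference, the larger index wins. This is a $(1/D)$-ladder of length $((K+1)/2)^D$.

To reach the optimal base, we replace digits by rotations. Divide a circle of length one into $K$ equal arcs, and let $X(\phi)=\lfloor K\phi\rfloor\bmod K$ be the arc containing $\phi$. A context is a pair $(\phi,\theta)$, where the phase $\phi$ is uniform on $[0,1)$ and independent of the speed $\theta$. The policies are
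\[
 \sigma_i(\phi,\theta)=X(\phi+i\theta),\qquad i=1,\ldots,n.
\]
Then $M(\sigma_i,\sigma_j)=\E\, g((i-j)\theta)$, where
\[
 g(u)=\int_0^1P\bigl(X(\phi+u),X(\phi)\bigr)\,d\phi .
\]
We need a distribution of speeds under which this expectation does not depend on $i-j>0$. The density $\pi\cot\pi\theta$ on $(0,1/2)$ has this property. Its total mass is infinite, but the part near zero can be replaced by a single atom, leaving a mass of about $\ln n$. Define
\[
 c(P)=\int_0^{1/2}g(u)\,\pi\cot(\pi u)\,du .
\]

\begin{lemma}\label{lem:construct}
Suppose that $g(1/K)>0$ and $c(P)>0$, and let $n\ge2$. There is a distribution of $\theta$ for which $m(d)=\E\,g(d\theta)$ satisfies
\[
 m(d)>\frac{c(P)}{\ln(2Kn)}\qquad\text{for } d=1,\ldots,n-1.
\]
We may choose $m$ to be either constant or strictly decreasing on this range.

For $K\ge3$, both $P_{\rm rank}$ and $P_{\rm cyc}$ satisfy the hypotheses, and $c(P_{\rm rank})=\ln\beta_K$. Moreover, $c(P_{\rm cyc})$ equals $\ln\beta_{2K}$ for odd $K$, and $\ln\beta_{2K}-O(K^{-2})$ for even $K$.
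\end{lemma}

The proof is in Appendix~\ref{app:construct}. Taking $n=\lfloor e^{c(P)/\eps}/(2K)\rfloor$ gives Theorem~\ref{thm:ladder}(b). When $m$ is strictly decreasing, a best response advances at most one step along the ladder. This leads to the lower bounds of Theorem~\ref{thm:calls}, which are proved in the same appendix.

Nothing is special about these two matrices. For $K=3$, the function $g$ is $\kappa$ times that of $P_{\rm rank}$, where $\kappa=P(1,0)+P(2,1)+P(0,2)$. Hence $c(P)=\kappa\ln\beta_3$. Any matrix that is not of the linear form $u(a)-u(b)$ has three actions with $\kappa>0$, and so supports ladders of length $e^{\Omega(1/\eps)}$. This includes every Bradley--Terry matrix with three distinct scores.

\section{Bounding the length of a ladder}
\label{sec:upper}

For the converse, we define a weighted sum of margins that is large on a ladder but bounded in every single context. Place the indices on the circle by assigning to $i$ the arc $I_i=[(i-1)/n,\,i/n)$. For a skew-symmetric $n\times n$ matrix $\mu$, let
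\begin{equation}\label{eq:S}
 S(\mu)=\sum_{i>j}\mu_{ij}\int_{I_i}\int_{I_j}k(s-t)\,dt\,ds,
 \qquad
 k(u)=\pi\cot(\pi u)\,\frac{\eps^2}{\eps^2+\sin^2\pi u}.
\end{equation}
The cotangent gives equal weight to all scales. The second factor damps the negative weights that arise where the two ends of the ladder meet.

\begin{lemma}\label{lem:large}
If $n\ge2$ and $\eps\le\mu_{ij}\le1$ for all $i>j$, then $S(\mu)\ge\eps\ln(\eps n/22)$.
\end{lemma}

\begin{lemma}\label{lem:small}
Let $\mu_{ij}=P(a_i,a_j)$ for a preference matrix $P$ and any actions $a_1,\ldots,a_n$. Then $S(\mu)\le\ln\beta_{2K}$. If $P$ is a ranking, then $S(\mu)\le\ln\beta_K$.
\end{lemma}

The proofs are in Appendix~\ref{app:upper}. Given an $\eps$-ladder, draw $(x,P)$ and then draw $a_i\sim\sigma_i(x)$ independently. The expectation of $P(a_i,a_j)$ is $M(\sigma_i,\sigma_j)$. Since $S$ is linear, the two lemmas give $\eps\ln(\eps n/22)\le\ln\beta$. This is Theorem~\ref{thm:ladder}(a).

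\xhdr{Large action sets.}
When actions are pieces of text, $K$ is enormous, and policies are instead kept close to a reference policy \citep{munos}. The same weighted sum handles this case.

\begin{theorem}\label{thm:kl}
Let $\nu$ be any policy. An $\eps$-ladder whose members satisfy $\E\,\KL(\sigma_i(x)\,\|\,\nu(x))\le R$ has length at most
\[
 \frac{22}{\eps}\exp\left(\frac{R+\ln(R+2)+2}{\eps}\right),
\]
whatever the number of actions. For every $R\ge\ln3$, some transitive instance and some $\nu$ admit such a ladder of length $\lfloor\frac12\exp((R-2)/\eps-R)\rfloor$.
\end{theorem}

The proof is in Appendix~\ref{app:kl}. Thus, as $R\to\infty$ and $\eps\to0$, a divergence budget of $R$ allows $\exp((1+o(1))R/\eps)$ successive improvements, and no more.

\section{Matching the lower bound with \Climb}
\label{sec:climb}

Our algorithm maintains a ladder of mixtures $U_1,\ldots,U_l$ and looks for a combination of them that survives. It chooses the combinations by exponential weights, as in \citet{freund} and \citet{assos}. If every attempt is beaten, the average of the challengers extends the ladder.

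The algorithm takes a parameter $c\ge0$. Define $\gamma$ by $1/\gamma=1/\eps+1/(1+c)$, and let $T_l=\lceil2\ln(l+1)/(\eps-\gamma)^2\rceil$. The steps are these:
\begin{itemize}\itemsep0pt
\item Let $U_1$ be the initial policy.
\item For $l=1,2,\ldots$:
 \begin{itemize}\itemsep0pt
 \item For $t=1,\ldots,T_l$:
  \begin{itemize}\itemsep0pt
  \item Let $p_t(i)\propto\exp\bigl(-\sqrt{2(\ln l)/T_l}\,\sum_{s<t}M(\rho_s,U_i)\bigr)$ for $i=1,\ldots,l$.
  \item Call the oracle on $W_t=\sum_ip_t(i)U_i$, and let $\rho_t$ be its answer.
  \item If $M(\rho_t,W_t)\le\eps$, output $W_t$ and stop.
  \end{itemize}
 \item Let $U_{l+1}=\frac1{T_l}\sum_{t=1}^{T_l}\rho_t$.
 \end{itemize}
\end{itemize}

In Appendix~\ref{app:climb}, we show that $c=\ln\beta$ gives Theorem~\ref{thm:calls}(c). If all members of $\Pi$ satisfy the constraint of Theorem~\ref{thm:kl}, then by convexity so do their mixtures. In that case $c=R+\ln(R+2)+2$ gives $O(c^3\eps^{-6}e^{c/\eps})$ calls, for any number of actions.

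\appendix

\section{The Lobachevsky function}
\label{app:lambda}

Both directions of Theorem~\ref{thm:ladder} use the rescaled Lobachevsky function
\[
 \lambda(p)=-\int_0^p\ln(2\sin\pi y)\,dy,\qquad 0\le p\le1.
\]
By \eqref{eq:beta}, $\ln\beta_K=K\lambda(1/K)$. We have $\lambda(0)=\lambda(1/2)=\lambda(1)=0$ and $\lambda(1-p)=-\lambda(p)$. Since $\lambda''(p)=-\pi\cot\pi p$, the function is concave and positive on $(0,1/2)$. We need three further facts:
\begin{align}
 \lambda(p)+2\lambda\bigl((1-p)/2\bigr)&=2\lambda(p/2)
   &&\text{for } 0\le p\le1,\label{eq:dup}\\
 \lambda(p)+\lambda(q)&\le2\lambda\bigl((p+q)/2\bigr)
   &&\text{for } p,q\ge0,\ p+q\le1,\label{eq:two}\\
 \textstyle\sum_a\lambda(p_a)&\le K\lambda(1/K)
   &&\text{for distributions } (p_0,\ldots,p_{K-1}).\label{eq:many}
\end{align}
In \eqref{eq:dup}, both sides vanish at $p=0$ and have derivative $-\ln(2\sin(\pi p/2))$. For the other two, let $0<p\le q$ and $p+q\le1$. Then $\sin\pi p\le\sin\pi q$, so $\lambda'(p)\ge\lambda'(q)$. Moving $p$ and $q$ toward each other with their sum fixed therefore does not decrease $\lambda(p)+\lambda(q)$. This proves \eqref{eq:two}. For \eqref{eq:many}, take a coordinate below $1/K$ and one above it, move them toward each other until one equals $1/K$, and repeat.

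\section{Analysis of the construction}
\label{app:construct}

\subsection{Choosing the speeds (proof of Lemma~\ref{lem:construct})}

The function $g$ has period one, and it is odd because $P$ is skew-symmetric. In particular $g(0)=g(1/2)=0$. Let $l$ be an integer and $y\in[0,1]$. Given $X(\phi)=a$, the action $X(\phi+(l+y)/K)$ equals $a+l$ with probability $1-y$ and $a+l+1$ otherwise, modulo $K$. So $g$ is the linear interpolation of the values
\begin{equation}\label{eq:g}
 g(l/K)=\frac1K\sum_aP(a+l\bmod K,\;a).
\end{equation}

For an integer $d\ge1$, recall the identity $\sum_{l=0}^{d-1}\cot(\pi(u+l)/d)=d\cot\pi u$. Using the symmetry $\theta\mapsto1-\theta$, and substituting $\theta=(u+l)/d$ on the $l$-th of $d$ equal intervals, we get
\begin{align}
 \int_0^{1/2}g(d\theta)\,\pi\cot(\pi\theta)\,d\theta
 &=\frac12\int_0^1g(d\theta)\,\pi\cot(\pi\theta)\,d\theta\nonumber\\
 &=\frac12\int_0^1g(u)\,\frac\pi d\sum_{l=0}^{d-1}\cot\frac{\pi(u+l)}d\,du
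 =c(P).\label{eq:invariant}
\end{align}
The integrands are bounded, since $g$ is Lipschitz and vanishes at the integers.

Let $h=1/(Kn)$ and $A=h^{-1}\int_0^h\pi\theta\cot(\pi\theta)\,d\theta$, so that $0<A\le1$. Consider the measure with density $\pi\cot\pi\theta$ on $(h,1/2)$ and an atom of mass $A$ at $h$. Since $\sin\pi h\ge2h$, its total mass is
\[
 Z=\ln\frac1{\sin\pi h}+A\le\ln\frac{Kn}2+1<\ln(2Kn).
\]
Draw $\theta$ from this measure divided by $Z$. For $1\le d<n$ we have $dh<1/K$, so $g(d\theta)=(\theta/h)\,g(dh)$ on $[0,h]$. The atom thus contributes exactly what the interval $(0,h)$ contributes to \eqref{eq:invariant}. It follows that $m(d)=c(P)/Z>c(P)/\ln(2Kn)$.

To make $m$ strictly decreasing, move a probability $\zeta>0$ from $\theta=h$ to $\theta=0$. Then
\[
 m(d)=\frac{c(P)}Z-\zeta\,\frac dn\,g(1/K),
\]
and the strict lower bound is preserved when $\zeta$ is small.

It remains to compute the constants. Integration by parts gives $c(P)=\int_0^{1/2}g'(u)\lambda'(u)\,du$.

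For $P_{\rm rank}$, \eqref{eq:g} gives $g(l/K)=1-2l/K$ for $1\le l\le K-1$. The slope of $g$ is $K-2$ on $(0,1/K)$ and $-2$ on $(1/K,1/2)$. Therefore
\[
 c(P_{\rm rank})=K\lambda(1/K)-2\lambda(1/2)=\ln\beta_K.
\]

For $P_{\rm cyc}$, we have $g(l/K)=1$ for $1\le l<K/2$. The slope is $K$ on $(0,1/K)$. It is then zero, apart from a final interval ending at $1/2$. For odd $K$, this interval has length $1/(2K)$ and slope $-2K$. By \eqref{eq:dup},
\[
 c(P_{\rm cyc})=K\lambda\Bigl(\frac1K\Bigr)+2K\lambda\Bigl(\frac12-\frac1{2K}\Bigr)
 =2K\lambda\Bigl(\frac1{2K}\Bigr)=\ln\beta_{2K}.
\]
For even $K\ge4$, the final interval has length $1/K$ and slope $-K$. So $c(P_{\rm cyc})=K\lambda(1/K)+K\lambda(1/2-1/K)>0$. Since $\lambda(1/2-y)=y\ln2+O(y^3)$, this differs from $\ln\beta_{2K}$ by $O(K^{-2})$. \qed

\subsection{Counting oracle calls (proof of Theorem~\ref{thm:calls}(a) and (b))}

Take $\Pi=\{\sigma_1,\ldots,\sigma_n\}$ from Lemma~\ref{lem:construct}, with initial policy $\sigma_1$. By the choice of $n$, we have $m(d)>\eps$ for $1\le d<n$. In particular, $\sigma_n$ is a Condorcet winner.

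For part (a), let $m$ be strictly decreasing. If $W=\sum_{j\le t}w_j\sigma_j$ is a mixture and $i>t+1$, then
\[
 M(\sigma_i,W)=\sum_{j\le t}w_j\,m(i-j)<\sum_{j\le t}w_j\,m(t+1-j)=M(\sigma_{t+1},W).
\]
So every best response to $W$ has index at most $t+1$. By induction, $\sigma_n$ is still unknown after $n-2$ calls. It beats every mixture of the other policies by more than $\eps$.

For part (b), let $m$ be constant. On call $t$, let the oracle minimize the given cost over the policies of index at most $t+1$. Before that call, all known policies have index at most $t$. If $W$ is a linear combination of them, then $M(\sigma_i,W)$ is the same for all $i\ge t+1$, so the answer is optimal over all of $\Pi$. If $W$ is a mixture and $t\le n-1$, the answer has margin at least $M(\sigma_{t+1},W)>\eps$ against $W$. \qed

\section{Analysis of the length of a ladder}
\label{app:upper}

\subsection{The weighted sum on a ladder (proof of Lemma~\ref{lem:large})}

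Write $\mu(s,t)=\mu_{ij}$ for $(s,t)\in I_i\times I_j$, and let $G(u)=\int_0^{1-u}\mu(t+u,t)\,dt$. Then
\[
 S(\mu)=\int_0^1k(u)G(u)\,du.
\]
We have $0\le G(u)\le\min\{nu,1-u\}$ for all $u$, and $G(u)\ge\eps(1-u)$ for $u\ge1/n$. The kernel is nonnegative on $(0,1/2]$ and satisfies $k(1-u)=-k(u)$. Splitting the integral at $1/2$ gives
\[
 S(\mu)\ge\eps\int_{1/n}^{1/2}k(u)\,du-(1+\eps)\int_0^{1/2}u\,k(u)\,du.
\]
In the first integral, substitute $y=\sin\pi u$. With $y_0=\sin(\pi/n)\le\pi/n$, we get
\[
 \int_{1/n}^{1/2}k(u)\,du=\int_{y_0}^1\frac{\eps^2\,dy}{y(\eps^2+y^2)}
 =\frac12\ln\frac{\eps^2+y_0^2}{y_0^2(1+\eps^2)}
 \ge\ln\frac{\eps n}{\pi\sqrt2}.
\]
In the second, use $\pi u\cot\pi u\le1$ and $\sin\pi u\ge2u$:
\[
 \int_0^{1/2}u\,k(u)\,du\le\int_0^\infty\frac{\eps^2\,du}{\eps^2+4u^2}=\frac{\pi\eps}4.
\]
Thus $S(\mu)\ge\eps\bigl(\ln(\eps n/(\pi\sqrt2))-\pi/2\bigr)$. The lemma follows because $\pi\sqrt2\,e^{\pi/2}<22$. \qed

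\subsection{The kernel and conjugate functions}

Identify $s\in[0,1)$ with the point $e^{2\pi\ii s}$ of the unit circle. For a real step function $f$, let
\[
 u_f(w)+\ii v_f(w)=\int_0^1\frac{e^{2\pi\ii t}+w}{e^{2\pi\ii t}-w}\,f(t)\,dt,\qquad |w|<1.
\]
This function is analytic. On the circle of radius $r$, its real and imaginary parts are the convolutions of $f$ with the Poisson kernel and its conjugate,
\[
 \mathcal P_r(y)=\frac{1-r^2}{1-2r\cos2\pi y+r^2},\qquad
 \mathcal Q_r(y)=\frac{2r\sin2\pi y}{1-2r\cos2\pi y+r^2}.
\]
Both parts extend continuously to the unit circle away from the jumps of $f$, and there $u_f=f$. At the jumps, $v_f$ has logarithmic singularities. We identify a set with its indicator, and all sets below are finite unions of arcs. For $s$ outside the closure of $B$,
\[
 v_B(s)=\int_B\cot\pi(s-t)\,dt.
\]
The \emph{harmonic measure} $\omega_z$ at $z=re^{2\pi\ii y}$ has density $\mathcal P_r(y-s)$. Integrating the boundary values of a bounded analytic function against $\omega_z$ gives its value at $z$.

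Choose $r\in(0,1)$ with $(1-r^2)/(2r)=\eps$. Let $z$ be uniform on the circle of radius $r$, and draw $s$ from $\omega_z$. Then $s$ is uniform on $[0,1)$. Define the bilinear form
\[
 J(f_1,f_2)=\pi\,\E\bigl[f_1(s)\,(v_{f_2}(s)-v_{f_2}(z))\bigr].
\]
Fourier coefficients show that $\mathcal P_r*\mathcal Q_r=\mathcal Q_{r^2}$. By our choice of $r$,
\[
 \mathcal Q_{r^2}(y)=\cot(\pi y)\,\frac{\sin^2\pi y}{\eps^2+\sin^2\pi y}.
\]
Hence, for disjoint sets $A$ and $B$,
\[
 J(A,B)=\pi\int_A\int_B\bigl(\cot\pi(s-t)-\mathcal Q_{r^2}(s-t)\bigr)\,dt\,ds
 =\int_A\int_Bk(s-t)\,dt\,ds.
\]
These integrals converge absolutely. Since $k$ is odd, $J(A,B)=-J(B,A)$ for disjoint sets. As $\mu$ is skew-symmetric, \eqref{eq:S} becomes
\begin{equation}\label{eq:SJ}
 S(\mu)=\frac12\sum_{i,j}\mu_{ij}\,J(I_i,I_j).
\end{equation}

The next lemma says that two disjoint sets of given measures interact most strongly when they are adjacent arcs. It rests on the classical fact that the distribution of $v_B$ depends only on the measure of $B$ \citep{stein}. We include the conformal-mapping argument for the form that we need.

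\begin{lemma}\label{lem:arcs}
Let $A$ and $B$ be disjoint, let $|z|<1$, and put $p=\omega_z(A)$ and $q=\omega_z(B)$. Then
\[
 \pi\int_A\bigl(v_B(s)-v_B(z)\bigr)\,d\omega_z(s)\le\lambda(p)+\lambda(q)-\lambda(p+q).
\]
\end{lemma}

\begin{proof}
Both sides vanish if $p=0$ or $q=0$, so assume $0<q<1$. The function
\[
 F=\exp\bigl(\ii\pi u_B-\pi(v_B-v_B(z))\bigr)
\]
is analytic in the disc. It takes values in the upper half-plane, since $0<u_B<1$, and $F(z)=e^{\ii\pi q}$. Apart from finitely many points, its boundary values are negative on $B$ and positive off $B$.

For $\xi\ge0$, the function $e^{\ii\xi F}$ is bounded and analytic. Therefore
\[
 \int e^{\ii\xi F}\,d\omega_z=e^{\ii\xi F(z)}=e^{\ii\xi\cos\pi q-\xi\sin\pi q}.
\]
So, under $\omega_z$, the real random variable $F$ has the Cauchy distribution with location $\cos\pi q$ and scale $\sin\pi q$. The probability of an interval is the angle that it subtends at $e^{\ii\pi q}$, divided by $\pi$. The law of sines now gives
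\[
 \omega_z\left(0<F<\frac{\sin\pi y}{\sin\pi(y+q)}\right)=y\qquad\text{for }0<y<1-q.
\]
On $A$ we have $F>0$ and $\pi(v_B-v_B(z))=-\ln F$. Among subsets of $\{F>0\}$ of measure $p$, the integral of $-\ln F$ is largest on the set where $F$ is smallest. It is thus at most
\[
 \int_0^p\ln\frac{\sin\pi(y+q)}{\sin\pi y}\,dy=\lambda(p)+\lambda(q)-\lambda(p+q).\qedhere
\]
\end{proof}

\subsection{The weighted sum in one context (proof of Lemma~\ref{lem:small})}

The quantity $S(\mu)$ is linear in $P$. Every preference matrix is a convex combination of preference matrices with off-diagonal entries $\pm1$. Every ranking is the average of two rankings without ties. We may therefore assume that $P(a,b)=\pm1$ for $a\ne b$.

Let $E_a$ be the union of the arcs $I_i$ with $a_i=a$. Let $B_a$ be the union of the sets $E_b$ with $P(a,b)=1$. By \eqref{eq:SJ} and the antisymmetry of $J$,
\[
 S(\mu)=\frac12\sum_{a\ne b}P(a,b)\,J(E_a,E_b)=\sum_aJ(E_a,B_a).
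\]
Put $p_a=\omega_z(E_a)$ and $q_a=\omega_z(B_a)$, and note that $\sum_ap_a=1$. Lemma~\ref{lem:arcs} gives
\[
 S(\mu)\le\E_z\sum_a\bigl[\lambda(p_a)+\lambda(q_a)-\lambda(p_a+q_a)\bigr].
\]
We bound the sum for each $z$.

If $P$ is a ranking, number the actions from worst to best. Then $q_a=p_0+\cdots+p_{a-1}$, and the last two terms telescope to $\lambda(0)-\lambda(1)=0$. By \eqref{eq:many}, what remains is at most $K\lambda(1/K)=\ln\beta_K$.

In general, write $-\lambda(p_a+q_a)=\lambda(1-p_a-q_a)$. By \eqref{eq:two} and \eqref{eq:dup}, the term for $a$ is at most
\[
 \lambda(p_a)+2\lambda\bigl((1-p_a)/2\bigr)=2\lambda(p_a/2).
\]
Since $\lambda$ is concave on $[0,1/2]$, the sum is at most $2K\lambda(1/(2K))=\ln\beta_{2K}$. \qed

\subsection{Policies near a reference (proof of Theorem~\ref{thm:kl})}
\label{app:kl}

We replace Lemma~\ref{lem:arcs} by the exponential inequality for conjugate functions \citep{zygmund}. If $f$ is a step function with $|f|\le1$, and $0<\eta<1$, then
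\begin{equation}\label{eq:zygmund}
 \int\exp\Bigl(\frac{\eta\pi}2\bigl(v_f(s)-v_f(z)\bigr)\Bigr)\,d\omega_z(s)\le\frac1{\cos(\eta\pi/2)}.
\end{equation}
Indeed, $\exp(\frac{\eta\pi}2(v_f-v_f(z)))\cos(\frac{\eta\pi}2u_f)$ is positive and is the real part of an analytic function. By Fatou's lemma, the integral of its boundary values against $\omega_z$ is at most its value at $z$, which is at most one. The cosine factor is at least $\cos(\eta\pi/2)$.

Fix $(x,P)$, and let $\mu_{ij}=\sigma_i(x)^\top P\sigma_j(x)$. For $s\in I_i$, write $\sigma_s=\sigma_i(x)$ and $f_a(s)=(P\sigma_s)_a\in[-1,1]$. Put
\[
 Y_a=\frac{\eta\pi}2\bigl(v_{f_a}(s)-v_{f_a}(z)\bigr).
\]
By \eqref{eq:SJ} and bilinearity, $\eta S(\mu)=\E_{z,s}\sum_a\sigma_s(a)Y_a$. For each $(z,s)$, the variational inequality for relative entropy gives
\[
 \sum_a\sigma_s(a)Y_a\le\KL(\sigma_s\,\|\,\nu(x))+\ln\sum_a\nu(x)_a\,e^{Y_a}.
\]
Take the expectation over $(z,s)$, and apply Jensen's inequality and \eqref{eq:zygmund}:
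\[
 \eta S(\mu)\le\frac1n\sum_{i=1}^n\KL(\sigma_i(x)\,\|\,\nu(x))+\ln\frac1{\cos(\eta\pi/2)}.
\]
Choose $\eta=(R+1)/(R+2)$, so that $\cos(\eta\pi/2)\ge1-\eta=1/(R+2)$. Averaging over $(x,P)$ and using Lemma~\ref{lem:large}, we obtain
\[
 \eps\ln\frac{\eps n}{22}\le\Bigl(1+\frac1{R+1}\Bigr)\bigl(R+\ln(R+2)\bigr)\le R+\ln(R+2)+2.
\]
This is the upper bound.

For the lower bound, let $K=\lfloor e^R\rfloor\ge3$, so that $K\ge\frac34e^R$. Let $\nu$ be uniform. Every deterministic policy has divergence $\ln K\le R$ from $\nu$. Also $\ln\beta_K\ge\ln(eK/(2\pi))\ge R-2$. Theorem~\ref{thm:ladder}(b) now gives the ladder. \qed

\section{Analysis of \Climb (proof of Theorem~\ref{thm:calls}(c))}
\label{app:climb}

Suppose that every $\gamma$-ladder of mixtures of members of $\Pi$ has length at most $(22/\gamma)e^{c/\gamma}$. By Theorem~\ref{thm:ladder}(a), this holds for $c=\ln\beta$.

With $l$ experts, $T$ rounds, losses in $[-1,1]$ and learning rate $\sqrt{2(\ln l)/T}$, exponential weights has regret at most $\sqrt{2T\ln l}$ on every sequence of losses \citep[Theorem~2.2]{cbl}. Apply this in phase $l$, with loss $M(\rho_t,U_i)$ for expert $i$. If the phase ends without an output, then for every $i\le l$,
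\[
 M(U_{l+1},U_i)=\frac1{T_l}\sum_tM(\rho_t,U_i)
 \ge\frac1{T_l}\sum_tM(\rho_t,W_t)-\sqrt{\frac{2\ln l}{T_l}}
 >\eps-(\eps-\gamma)=\gamma.
\]
So phase $l$ begins only if $U_1,\ldots,U_l$ is a $\gamma$-ladder. Since $\gamma\ge\eps/2$ and $c/\gamma\le c/\eps+1$, the number of phases is at most
\[
 \frac{22}\gamma e^{c/\gamma}\le\frac{120}\eps e^{c/\eps}.
\]
In particular the algorithm stops, and its output survives by construction.

In every phase, $\ln(l+1)=O((1+c)/\eps)$. Moreover, $\eps-\gamma=\eps\gamma/(1+c)\ge\eps^2/(2(1+c))$. Hence $T_l=O((1+c)^3\eps^{-5})$, and the total number of calls is $O((1+c)^3\eps^{-6}e^{c/\eps})$. For $c=\ln\beta$ we have $1+c=O(\ln K)$, which completes the proof. \qed

\end{document}
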